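# Hidden regularity and the convergence rate of the dual path for elasto-plastic contact problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Moreau-Yosida/Tichonov path of Hintermüller and Rösel for the dual of the time-discrete elasto-plastic contact problem. The body consists of finitely many homogeneous Lipschitz pieces with von Mises yield condition and linear kinematic hardening. Volume forces are square integrable, and a fixed number of time steps is taken from the virgin state. We prove that the dual variable, the deviator of back stress minus stress, belongs to $H^s$ for every $s<1/2$. This holds for all surface loads and obstacles of finite energy, although stress and plastic strain separately admit no such bound. We deduce that the path converges in the energy norm with order $\gamma^{-1/4}(\log\gamma)^{3/2}$, up to a term determined by the contact pressure and the gap. That term is of higher order if contact with an $H^{3/2}$ obstacle is confined to the interior of flat, homogeneous parts of the contact boundary. The exponents $1/2$ and $1/4$ are optimal.

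*Key words and phrases.* Elasto-plastic contact, Fenchel duality, Moreau-Yosida/Tichonov regularization, convergence rate, fractional regularity, Lipschitz domains.

## 1. Introduction

We consider implicit time steps of small-strain elasto-plasticity with linear hardening and frictionless contact. Building on [4], Hintermüller and Rösel [8] solve such a step through its Fenchel dual, whose unknowns are the contact pressure $z$ and a deviatoric tensor field $q$. They penalize the dual constraints with weight $\gamma$ and add a Sobolev norm with weight $1/\gamma$. The resulting problems admit a semismooth Newton method in function space, and their solutions converge as $\gamma\to\infty$.

This convergence rests on density properties of convex sets, which are developed further in [7, 14]. Density arguments give no rate, and we know of no rate for this path. We ask how large $\gamma$ must be for a given accuracy, and whether reentrant corners, changes of boundary condition or material junctions make it larger. One would expect that they do, since the speed of a Tichonov regularization is governed by the smoothness of the solution.

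The available regularity theory supports this expectation. For smooth configurations, the stress of a time step lies in $H^1$ [16]. For the evolution problem, fractional regularity up to smooth boundaries is proved in [1, 11, 3]. On Lipschitz domains, the method of Savaré [17] gives almost half a derivative of the gradient for pure Dirichlet or Neumann problems. With general mixed conditions and discontinuous coefficients, however, only a small gain over the energy space is available [6]. Already for scalar transmission problems the gain can be arbitrarily small [9].

In the present paper we show that these singularities do not limit the dual variable. For a piecewise homogeneous body with kinematic hardening, $L^2$ volume forces and a fixed number of time steps, we prove
$$\|\bar q(\cdot+\xi)-\bar q\|_{L^2}^2\le C\,|\xi|\,\log^3(R/|\xi|),\qquad 0<|\xi|\le1 .$$
Here $R$ bounds the surface loads in $H^{-1/2}$. No condition is placed on angles, junctions or the smoothness of the obstacle. Consequently, the regularization of $q$ causes an error of order $\gamma^{-1/4}(\log\gamma)^{3/2}$. The regularization of $z$ contributes a separate term, which we estimate under a local hypothesis on the contact zone. Examples show that the algebraic exponents are sharp and that piecewise homogeneity cannot be replaced by continuity of the coefficients. We do not claim that the powers of the logarithms are optimal.

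The standard interior $H^1$ estimate, combined with the boundedness of $\bar q$, gives only one third of a derivative. To reach one half, we write $\bar q$ as the pointwise projection onto a ball of a sum of two fields. The first is essentially a singular integral of $\bar q$ and can be absorbed. The second carries all boundary effects. It may be very large, but it is real analytic, and its relative oscillation is controlled by the logarithm of its size.

Counting complex zeros along lines for such a purpose goes back to the work of Donnelly and Fefferman on nodal sets [5]. We combine it with an estimate of Macintyre-Fuchs type [13] and the Remez inequality of [2]. The projection fixed-point form is the classical one of [12].

## 2. Problem formulation

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded Lipschitz domain. Its boundary is divided as in [8] into a clamped part $\Gamma_d$ of positive measure, a loaded part $\Gamma_n$ and a possibly empty contact part $\Gamma_c$. In particular, the normal trace $\tau_n$ maps $X:=[H^1_{0,\Gamma_d}(\Omega)]^N$ onto $Z:=H^{1/2}(\Gamma_c)$. We denote by $\mathbb M_0$ the trace-free symmetric matrices with the Frobenius norm and set
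$$Q_0:=L^2(\Omega;\mathbb M_0),\qquad Y:=X\times Q_0 .$$
The elasticity tensor $\mathbb C$ and the hardening tensor $\mathbb H$ are symmetric and positive definite, and $\beta>0$ is the yield stress.

**Assumption 2.1** (Piecewise homogeneous body). *Up to a null set, $\Omega$ is the union of finitely many disjoint Lipschitz domains, called phases, on each of which $\mathbb C$, $\mathbb H$ and $\beta$ are constant.*

**Time-discrete problem.** Define the symmetric, coercive operator $D\in\mathcal L(Y,Y^*)$ by
$$\langle Dy,y\rangle=\int_\Omega\mathbb C(\varepsilon(u)-p):(\varepsilon(u)-p)+\mathbb Hp:p\,dx,\qquad y=(u,p).$$
Fix $m\in\mathbb N$ and $\psi\in Z$ with $\psi\ge0$. For $1\le k\le m$, let $f_k\in L^2(\Omega)^N$, let $g_k\in H^{-1/2}(\partial\Omega)^N$ vanish on $\Gamma_c$, and put $l_k(y):=-(f_k,u)-\langle g_k,u\rangle$. Starting from $y_0=0$, the state $y_k=(u_k,p_k)$ solves
$$\min\ \tfrac12\langle Dy,y\rangle+l_k(y)+\int_\Omega\beta|p-p_{k-1}|\,dx\quad\text{over }y\in Y\text{ with }\tau_nu\le\psi. \tag{2.1}$$
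Written in the increment $p-p_{k-1}$, this is the kinematic hardening problem of [8]. The first step of the isotropic hardening problem has the same form, so it is covered by the case $m=1$.

We use the abbreviations
$$R:=3+\max_k\|g_k\|_{H^{-1/2}},\qquad L(h):=\log(R/h)\ge1\quad(0<h\le1),\qquad\Delta_\xi v:=v(\cdot+\xi)-v .$$
Constants $C$ may depend on the geometry, the material, $m$ and a bound for the norms $\|f_k\|_{L^2}$. They do not depend on $g_k$, $\psi$, $h$ or $\gamma$. Norms of functions without an index are $L^2$ norms. Comparison with $y=0$ in (2.1) gives $\|y_k\|_Y\le CR$.

**Optimality conditions.** Set
$$\sigma_k:=\mathbb C(\varepsilon(u_k)-p_k),\qquad q_k:=\operatorname{dev}(\mathbb Hp_k-\sigma_k).$$
Then $-\operatorname{div}\sigma_k=f_k$ and $-q_k\in\beta\,\partial|\cdot|(p_k-p_{k-1})$. For any $c>0$, the inclusion is equivalent to
$$q_k=\Pi(w_k),\qquad w_k:=q_k-c^{-1}(p_k-p_{k-1}), \tag{2.2}$$
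where $\Pi(a):=\beta a/\max\{\beta,|a|\}$ is the projection onto the ball of radius $\beta$. This projection is nonexpansive, and its formula shows that
$$|\Pi(a)-\Pi(b)|\le\frac{2\beta\,|a-b|}{\max\{\beta,|a|\}}\le C\,\frac{|a-b|}{1+|a|}. \tag{2.3}$$

**Fenchel dual.** We consider step $m$ and write $\bar y=(\bar u,\bar p)$, $\bar\sigma$, $\bar q$, $w$ for $y_m$, $\sigma_m$, $q_m$, $w_m$. For $v=[z,q]$ in the Hilbert space $V:=Z^*\times Q_0$, let
$$\Lambda y:=[\tau_nu,p],\qquad y(v):=D^{-1}(\Lambda^*v-l_m),$$
$$J^*(v):=\tfrac12\langle Dy(v),y(v)\rangle-\langle z,\psi\rangle-(q,p_{m-1}).$$
By [8, Section 3], $J^*$ has a unique minimizer $\bar v=[\bar z,\bar q]$ subject to $z\le0$ and $|q|\le\beta$, and $y(\bar v)=\bar y$. With the gap $\bar\mu:=\psi-\tau_n\bar u\ge0$, we have
$$J^{*\prime}(\bar v)=[-\bar\mu,\ \bar p-p_{m-1}],\qquad\langle\bar z,\bar\mu\rangle=0. \tag{2.4}$$
Since $\Lambda$ is surjective, the Hessian $\mathcal S\in\mathcal L(V)$ of $J^*$ is coercive and
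$$C^{-1}\|v-\bar v\|_V\le\|y(v)-\bar y\|_Y\le C\|v-\bar v\|_V. \tag{2.5}$$

**Regularized problem.** We admit the spaces proposed in [8, Section 7]. Thus $H_1$ is $H^{1/2}(\Gamma_c)$ or, for smooth $\Gamma_c$, $H^1_0(\Gamma_c)$. Further, either $H_2=H_0^1(\Omega;\mathbb M_0)$ and $\vartheta=0$, or $H_2=H^1(\Omega;\mathbb M_0)$ and $\vartheta=1$. Given nonnegative shifts $\hat\mu\in L^2(\Gamma_c)$ and $\hat\nu\in L^2(\Omega)$, let $v_\gamma=[z_\gamma,q_\gamma]$ minimize
$$J^*(v)+\frac1{2\gamma}\Big(\|[\hat\mu+\gamma z]^+\|^2+\|[\hat\nu+\gamma(|q|-\beta)]^+\|^2+\|z\|^2_{H_1}+\|\nabla q\|^2+\vartheta\|q\|^2\Big) \tag{2.6}$$
over $H_1\times H_2$. We put $y_\gamma:=y(v_\gamma)$ and denote the associated stress by $\sigma_\gamma$.

## 3. Regularity of the dual variable and convergence rates

**Theorem 3.1** (Hidden regularity). *Let Assumption 2.1 hold and extend $\bar q$ by zero. Then*
$$\|\Delta_\xi\bar q\|^2_{L^2(\mathbb R^N)}\le C\,|\xi|\log^3(R/|\xi|)\qquad\text{for }0<|\xi|\le1 .$$
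*In particular, $\|\bar q\|_{H^s(\mathbb R^N)}\le C_s(\log R)^{3/2}$ for every $s<1/2$.*

*Proof.* See section 5. □

The proof uses the boundary conditions only through the bound $\|y_k\|_Y\le CR$. It therefore applies equally to solutions with other boundary conditions, such as friction laws, that satisfy this bound.

The effect of regularizing the contact pressure is measured by
$$\mathfrak c_\gamma^2:=\inf_{z\in H_1,\ z\le0}\Big\{\|z-\bar z\|_{Z^*}^2+\int_{\Gamma_c}\bar\mu|z|\,ds+\frac1\gamma\big(\|z\|_{H_1}^2+\|\bar\mu\|^2\big)\Big\},$$
with $\mathfrak c_\gamma:=0$ if $\Gamma_c=\emptyset$.

**Theorem 3.2** (Rate along the path). *Under Assumption 2.1, for all $\gamma\ge1$,*
$$\|y_\gamma-\bar y\|_Y+\|v_\gamma-\bar v\|_V\le C\Big(\gamma^{-1/4}\log^{3/2}(R\gamma)+\gamma^{-1/2}\big(R+\|\hat\mu\|+\|\hat\nu\|\big)+\mathfrak c_\gamma\Big).$$
*If only $q$ is regularized and the constraint $z\le0$ in $Z^*$ is kept, the estimate holds without $\mathfrak c_\gamma$.*

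*Proof.* See appendix B. □

By (2.4), $\mathfrak c_\gamma=O(\gamma^{-1/2})$ whenever $\bar z\in H_1$, and in particular when the contact constraint is inactive. The next result covers active contact without assuming regularity of the solution. We regard $\bar z$ as a distribution on $\partial\Omega$ supported in $\overline{\Gamma_c}$.

**Proposition 3.3** (Contact term). *Let Assumption 2.1 hold. Suppose that every point of $\operatorname{supp}\bar z$ is the center of a ball $B$ such that $\Omega\cap B$ is a half ball inside one phase, $\partial\Omega\cap B\subset\Gamma_c$ and $\psi\in H^{3/2}(\partial\Omega\cap B)$. Then $\mathfrak c_\gamma=O(\gamma^{-1/3})$.*

*Proof.* See appendix A. □

**Corollary 3.4** (Convergence of primal solutions). *Under the hypotheses of Proposition 3.3,*
$$\|y_\gamma-\bar y\|_Y+\|\sigma_\gamma-\bar\sigma\|=O\big(\gamma^{-1/4}(\log\gamma)^{3/2}\big)\qquad\text{as }\gamma\to\infty .$$
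*If these hypotheses hold in each of the steps $1,\dots,m$, the same order is obtained when every step is regularized and starts from the previously computed plastic strain.*

*Proof.* The first assertion combines Theorem 3.2 and Proposition 3.3. The functional (2.6) is strongly convex in the norm of $V$, uniformly in $\gamma$, and $p_{m-1}$ enters it linearly. Hence $y_\gamma$ is a Lipschitz function of $p_{m-1}\in Q_0$, uniformly in $\gamma$. The second assertion follows by induction. □

## 4. Auxiliary results on analytic functions

We show that an analytic function has small relative oscillation outside a set whose measure depends only logarithmically on the size of the function.

**Lemma 4.1** (One variable). *Let $F$ be holomorphic near the disc $\{|\zeta|\le4\}$, real on the real axis, and bounded by $M\ge3$ on the disc. For every $t>0$, the inequalities*
$$t^j|F^{(j)}(x)|/j!\le1+|F(x)|\qquad\text{for all }j\ge1$$
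*hold for all $x\in[-1,1]$ outside a set of measure at most $Ct\log M$, where $C$ is an absolute constant.*

*Proof.* Put $G:=F+i$. Then $|G|\le2M$, and $1\le|G(x)|\le1+|F(x)|$ for real $x$. Let $\zeta_1,\dots,\zeta_n$ be the zeros of $G$ in $\{|\zeta|\le3\}$, with multiplicity. None of them is real, and Jensen's formula gives $n\le C\log M$.

On this smaller disc write $G(\zeta)=\exp(\varphi(\zeta))\prod_\ell(\zeta-\zeta_\ell)$. The product has modulus at least one on $|\zeta|=4$, so the maximum principle gives $\operatorname{Re}\varphi\le\log(2M)$. Moreover $\operatorname{Re}\varphi(0)\ge-n\log3$. By the Borel-Carathéodory inequality, $|\varphi'|\le C\log M$ on $\{|\zeta|\le2\}$.

Let $0<s\le1/\log M$, $x\in[-1,1]$ and $|\zeta|\le s$. From $\log|1+a|\le\operatorname{Re}a+|a|^2/2$ we obtain
$$\log\Big|\frac{G(x+\zeta)}{G(x)}\Big|\le s\Big|\sum_\ell\frac1{x-\zeta_\ell}\Big|+s^2\sum_\ell\frac1{|x-\zeta_\ell|^2}+C. \tag{4.1}$$

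Let $\Phi(x):=\sum_\ell|\operatorname{Im}\zeta_\ell|\,|x-\zeta_\ell|^{-2}$, so that $\|\Phi\|_{L^1(\mathbb R)}=\pi n$. The real part of the first sum in (4.1) is the Hilbert transform of $\Phi$, and its imaginary part is bounded in modulus by $\Phi$. By the weak type $(1,1)$ inequality [18, Chapter II], the first term exceeds one only on a set of measure at most $Cns$.

Outside the intervals $|x-\operatorname{Re}\zeta_\ell|<s$, the second term has integral at most $2ns$. It therefore exceeds one only on a set of measure at most $4ns$.

For all remaining $x$, (4.1) and Cauchy's estimates give
$$s^j|F^{(j)}(x)|/j!\le A(1+|F(x)|)\qquad(j\ge1)$$
with an absolute constant $A\ge1$. If $At\le1/\log M$, the choice $s=At$ proves the lemma. Otherwise the assertion is trivial for $C\ge2A$. □

Now let $\omega\subset\mathbb R^N$ be a bounded Lipschitz domain and $\delta(x):=\operatorname{dist}(x,\partial\omega)$. Let $E:\omega\to\mathbb M_0$ be real analytic and suppose that, for some $K\ge1$,
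$$|\partial_\theta^jE(x)|/j!\le KR\,\delta(x)^{-N/2}\,(K/\delta(x))^j\qquad(x\in\omega,\ j\ge0,\ |\theta|=1). \tag{4.2}$$
Define the positive measurable functions
$$\rho_\theta(x):=\sup\big\{t>0:\ t^j|\partial_\theta^jE(x)|/j!\le1+|E(x)|\ \text{ for all }j\ge1\big\},$$
$$\rho(x):=\min\Big\{\delta(x)/K,\ \inf_{|\theta|=1}\rho_\theta(x)\Big\}.$$
Summing the Taylor series yields
$$|\Delta_\xi E(x)|\le\frac{2|\xi|}{\rho(x)}\,(1+|E(x)|)\qquad\text{for }|\xi|\le\rho(x)/2. \tag{4.3}$$

**Lemma 4.2** (Several variables). *For all $h\in(0,1]$ and all $W\in W^{1,1}(\omega)$ with $W\ge1$,*
$$\int_\omega\min\{1,hW/\rho\}^2\,dx\le C\,h\,L(h)^2\,\|W\|_{W^{1,1}(\omega)},$$
*where $C$ depends only on $\omega$ and $K$.*

*Proof.* Write $L=L(h)$. Since $\omega$ is Lipschitz,
$$\int_{\{\delta<t\}}W\,dx\le Ct\,\|W\|_{W^{1,1}(\omega)}\qquad(t>0). \tag{4.4}$$
This accounts for the set $\{\delta<h\}$. We cover $\{\delta\ge h\}$ by Whitney balls $B$ with centers $x_B\in\{\delta\ge h\}$ and radii $r_B=\delta(x_B)/(10K)$, such that the doubled balls $2B$ have bounded overlap. On $2B$ we have $8Kr_B\le\delta\le12Kr_B$. Put
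$$a_B:=\int_{2B}\big(W/r_B+|\nabla W|\big)\,dx .$$

*Part I: a fixed direction.* The ball $B$ is covered by the segments $I=\{x'+s\theta:|s|\le r_B\}\subset2B$, where $x'\in B$ and $x'-x_B\perp\theta$. By (4.2), each component of $\zeta\mapsto E(x'+r_B\zeta\theta)$ extends to a function as in Lemma 4.1, with $\log M\le CL$. Applying that lemma to all components and rescaling shows that $\{x\in I:\rho_\theta(x)<t\}$ has length at most $CLt$.

On almost every such segment, $\sup_IW\le\int_I(W/r_B+|\nabla W|)$. Integration over $x'$ gives
$$|\{x\in B:\rho_\theta<tW\}|\le CLt\,a_B\qquad(t>0). \tag{4.5}$$

*Part II: all directions.* The inequality of Brudnyi and Ganzburg [2] states that
$$\sup_{\mathcal K}|P|\le\big(4N|\mathcal K|/|U|\big)^j\sup_U|P|$$
for a real polynomial $P$ of degree $j$, a convex body $\mathcal K\subset\mathbb R^N$ and a set $U\subset\mathcal K$ of positive measure. Take for $\mathcal K$ the unit ball and for $U$ a cone. It follows that a homogeneous $P$ satisfies $|P(\theta)|\ge(9N)^{-j}\sup_{\mathcal K}|P|$ on at least half of the unit sphere.

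We apply this to $P(\theta)=a:\partial_\theta^jE(x)$ with a suitable unit matrix $a$. If $\inf_\theta\rho_\theta(x)<t$, we find that $\rho_\theta(x)<9Nt$ for at least half of all directions. In addition, Chebyshev's inequality gives $|\{x\in B:\delta/K<tW\}|\le Ct\,a_B$. Averaging (4.5) over $\theta$, we conclude that
$$|\{x\in B:\rho<tW\}|\le CLt\,a_B\qquad(t>0).$$

*Part III: summation.* By the last estimate,
$$\int_B\min\{1,hW/\rho\}^2dx=\int_0^12s\,\big|\{x\in B:\rho<(h/s)W\}\big|\,ds\le ChL\,a_B .$$
Finally, (4.4) applied to dyadic layers gives
$$\sum_Ba_B\le C\int_{\{\delta>h/2\}}\big(W/\delta+|\nabla W|\big)\,dx\le CL\,\|W\|_{W^{1,1}(\omega)} .\qquad\square$$

## 5. Splitting of the dual variable

**A whole-space operator.** Fix a phase $\omega$ and regard its material constants as defined on all of $\mathbb R^N$. Let $\mathbb G$ be the inverse of $p\mapsto\operatorname{dev}(\mathbb C+\mathbb H)p$ on $\mathbb M_0$, and set $\mathbb C^\flat a:=\mathbb Ca-\mathbb C\mathbb G\operatorname{dev}\mathbb Ca$. The tensor $\mathbb C^\flat$ is symmetric and positive definite, because
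$$\mathbb C^\flat a:a=\min_{p\in\mathbb M_0}\{\mathbb C(a-p):(a-p)+\mathbb Hp:p\}.$$
In $\omega$, the definition of $q_k$ and the equilibrium equation become
$$p_k=\mathbb G\big(q_k+\operatorname{dev}\mathbb C\varepsilon(u_k)\big),\qquad-\operatorname{div}\mathbb C^\flat\varepsilon(u_k)=f_k-\operatorname{div}\mathbb C\mathbb Gq_k. \tag{5.1}$$

For $q\in L^2(\mathbb R^N;\mathbb M_0)$, let $u[q]$ solve $\operatorname{div}\mathbb C^\flat\varepsilon(u[q])=\operatorname{div}\mathbb C\mathbb Gq$ in $\mathbb R^N$ with $\nabla u[q]\in L^2$. Define
$$Sq:=\mathbb G\big(q+\operatorname{dev}\mathbb C\varepsilon(u[q])\big).$$
The identity
$$(Sq,q')=(\mathbb Gq,q')+\big(\mathbb C^\flat\varepsilon(u[q]),\varepsilon(u[q'])\big)$$
shows that $S$ is symmetric and coercive. It is a Fourier multiplier whose symbol is homogeneous of degree zero and smooth away from the origin. Hence $S$ commutes with translations, and Calderón-Zygmund theory [18, Chapters II and III] gives
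$$\|Sq\|_{L^s}\le Cs\,\|q\|_{L^s}\qquad(2\le s<\infty). \tag{5.2}$$

We now fix the constant $c\ge1$ in (2.2) so that it exceeds $\|\mathcal S\|$ and the $L^2$ operator norms of $S$ for all phases. Then there is $\kappa<1$ with
$$\|I-S/c\|\le\kappa,\qquad\|I-\mathcal S/c\|\le\kappa. \tag{5.3}$$
Let $q_k^\omega$ be the extension of $q_k|_\omega$ by zero, with $q_0^\omega=0$.

**Lemma 5.1** (Splitting). *For $1\le k\le m$ we have $w_k=E+e$ in $\omega$, where*
$$e=(I-S/c)\,q_k^\omega+c^{-1}Sq_{k-1}^\omega+e^f,\qquad\|e^f\|_{H^1(\mathbb R^N)}\le C, \tag{5.4}$$
*and $E$ has the following property. For every $h\in(0,1]$, with $L=L(h)$, there is a measurable $\Theta:\omega\to[0,1]$ such that*
$$\int_\omega\Theta^2\,dx\le ChL^3. \tag{5.5}$$
*At almost every $x$ with $\Theta(x)\le1/8$, the closed ball of radius $4hL$ about $x$ lies in $\omega$, and*
$$|\Delta_\xi E(x)|\le\frac{2|\xi|}h\,\Theta(x)\,(1+|w_k(x)|)\qquad\text{for }|\xi|\le4hL. \tag{5.6}$$

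We call $x\in\omega$ *regular* if $\Theta(x)\le1/8$. By (5.5), the other points of $\omega$ have measure at most $ChL^3$.

*Proof.* Solving a Dirichlet problem in a large ball and cutting off, we find $u_k^f$ with $\|u_k^f\|_{H^2(\mathbb R^N)}\le C$ and $-\operatorname{div}\mathbb C^\flat\varepsilon(u^f_k)=f_k$ in $\omega$. By (5.1), the remainder $u^a_k:=u_k-u[q^\omega_k]-u_k^f$ satisfies
$$\operatorname{div}\mathbb C^\flat\varepsilon(u_k^a)=0\ \text{ in }\omega,\qquad\|\nabla u_k^a\|_{L^2(\omega)}\le CR .$$
Furthermore, $p_k=Sq_k^\omega+\mathbb G\operatorname{dev}\mathbb C\varepsilon(u_k^f+u_k^a)$ in $\omega$. With $u_0^f=u_0^a=0$, the splitting (5.4) therefore holds for
$$e^f:=-c^{-1}\mathbb G\operatorname{dev}\mathbb C\varepsilon(u_k^f-u_{k-1}^f),\qquad E:=-c^{-1}\mathbb G\operatorname{dev}\mathbb C\varepsilon(u_k^a-u_{k-1}^a).$$

Solutions $u$ of $\operatorname{div}\mathbb C^\flat\varepsilon(u)=0$ are analytic [15]. Since the coefficients are constant, the interior estimates scale to
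$$|\partial_\theta^j\nabla u(x)|\le j!\,C^{j+1}\delta(x)^{-j-N/2}\|\nabla u\|_{L^2(\omega)} .$$
Thus $E$ satisfies (4.2) with $K\le C$. With the associated function $\rho$, set
$$\Theta:=\min\{1,\ h(L+|e|)/\rho\}.$$
If $\Theta(x)\le1/8$, then $\delta(x)\ge\rho(x)\ge8hL$. So (5.6) follows from (4.3) and the inequality $1+|E|\le(1+|e|)(1+|w_k|)$.

The functions $q_k^\omega$ are bounded by $\beta$ and have bounded support. Hence (5.2) gives $\|e-e^f\|_{L^s}\le C_1s$ for $s\ge2$. Chebyshev's inequality with $s=2L$ shows that
$$|\{|e-e^f|>6C_1L\}|\le3^{-2L}\le h .$$
Outside this set, $L+|e|\le CW$ with $W:=L+|e^f|$. Since $\|W\|_{W^{1,1}(\omega)}\le CL$, Lemma 4.2 proves (5.5). □

*Proof of Theorem 3.1.* Let $|\xi|\le h\le1$. At almost every regular point $x$, both $x$ and $x+\xi$ lie in $\omega$, and (2.2) gives
$$\Delta_\xi q_k^\omega=\Pi(w_k+\Delta_\xi E+\Delta_\xi e)-\Pi(w_k).$$
We remove $\Delta_\xi e$ by nonexpansiveness, and then apply (2.3) and (5.6). This yields
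$$|\Delta_\xi q^\omega_k|\le|\Delta_\xi e|+C\Theta .$$
At the other points of $\omega$ the same inequality holds, because $|\Delta_\xi q_k^\omega|\le2\beta$. Outside $\omega$, the difference is bounded and vanishes off a set of measure $Ch$.

The coefficient of $|\Delta_\xi e|$ is exactly one, and $S$ commutes with $\Delta_\xi$. Therefore (5.3)-(5.5) imply
$$\|\Delta_\xi q_k^\omega\|\le\|\Delta_\xi e\|+C(hL^3)^{1/2}\le\kappa\|\Delta_\xi q_k^\omega\|+\|\Delta_\xi q_{k-1}^\omega\|+C(hL^3)^{1/2}.$$
We absorb the first term on the right, use induction on $k$, and sum over the phases. The choice $h=|\xi|$ gives the first assertion. Integration against $|\xi|^{-N-2s}$ gives the second. □

This argument also bounds $\Delta_\xi e$. Dividing a long translation into short ones, we record that
$$\|\Delta_\xi\bar q\|+\|\Delta_\xi e\|\le C\,(1+|\xi|/h)\,(hL(h)^3)^{1/2}\qquad(\xi\in\mathbb R^N,\ 0<h\le1). \tag{5.7}$$

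## 6. Reduction to a local problem

The usual energy estimate for (2.6) contains the product of the plastic strain with an approximation error for $\bar q$. It is too weak here, since the plastic strain is only square integrable. We first remove the nonlocal operator $\mathcal S$, which makes localized estimates possible.

**Lemma 6.1** (Reduction). *Let $\mathcal R:V\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $v_{\mathcal R}$ minimize $J^*+\mathcal R$, and let $\tilde v$ minimize*
$$\tfrac c2\|v-\bar v\|_V^2+\langle J^{*\prime}(\bar v),v\rangle+\mathcal R(v).$$
*Then*
$$(1-\kappa)\|v_{\mathcal R}-\bar v\|_V\le\|\tilde v-\bar v\|_V\le2\|v_{\mathcal R}-\bar v\|_V .$$

*Proof.* By (5.3), the map $v\mapsto\operatorname{prox}_{\mathcal R/c}(v-c^{-1}\nabla J^*(v))$ has Lipschitz constant $\kappa$. It fixes $v_{\mathcal R}$ and maps $\bar v$ to $\tilde v$. Hence $\|v_{\mathcal R}-\tilde v\|_V\le\kappa\|v_{\mathcal R}-\bar v\|_V$, and the triangle inequality concludes the proof. □

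Let $\mathcal R$ be the regularization in (2.6) with zero shifts, extended by $+\infty$ outside $H_1\times H_2$. Then the two components of $\tilde v=[\tilde z,r]$ decouple. Put
$$h:=(c\gamma)^{-1/2},\qquad\alpha(x,t):=\frac\gamma c\,[1-\beta(x)/t]^+,\qquad\alpha(x,0):=0. \tag{6.1}$$
By (2.2) and (2.4), the component $r\in H_2$ solves
$$\int_\Omega\big((1+\alpha(\cdot,|r|))\,r-w\big):\phi+h^2\big(\nabla r\cdot\nabla\phi+\vartheta\,r:\phi\big)\,dx=0\qquad\text{for all }\phi\in H_2. \tag{6.2}$$
This equation is analyzed in appendix B.

A simpler application of the lemma shows that $q$ can be discretized on a uniform grid that ignores corners and interfaces, provided the linear problem defining $y(v)$ is solved exactly.

**Corollary 6.2** (Uniform grids). *Let Assumption 2.1 hold and divide $\mathbb R^N$ into congruent cubes of diameter $h\le1$. Let $v_h$ minimize $J^*$ subject to $z\le0$, $|q|\le\beta$ and the condition that $q$ is constant on the intersection of each cube with $\Omega$. Then*
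$$\|y(v_h)-\bar y\|_Y\le Ch^{1/2}L(h)^{3/2}.$$

*Proof.* Apply Lemma 6.1 to the indicator function of the admissible set. Then $\tilde z=\bar z$. The cube containing a regular point $x$ lies in one phase, and on this cube $r$ is the projection $\Pi$ of the mean value of $w$. As in the proof of Theorem 3.1,
$$|r(x)-\bar q(x)|\le C\Theta(x)+Ch^{-N}\int_{|\xi|\le h}|\Delta_\xi e(x)|\,d\xi .$$
At all other points $|r-\bar q|\le2\beta$. The assertion follows from (5.5), (5.7) and (2.5). □

## 7. Sharpness

In this section $N=2$, $m=1$, $\Gamma_c=\emptyset$, $f_1=0$, and the shifts vanish. In Examples (a) and (b), $\mathbb C$ and $\mathbb H$ are the identity. We use the unit matrices
$$\mathsf q(\theta):=\frac1{\sqrt2}\begin{pmatrix}\cos\theta&-\sin\theta\\-\sin\theta&-\cos\theta\end{pmatrix},\qquad\mathsf q_*:=\mathsf q(-\pi/2).$$

**Example (a) - Simple shear.** Let $\Omega=(0,1)^2$ be clamped at $x_2=0$ and loaded by $2\mathsf q_*n$ on the rest of the boundary. Let $\beta=\beta_1$ for $x_2<1/2$ and $\beta=\beta_2$ for $x_2>1/2$, where $\beta_1,\beta_2\in(0,2)$. The solution is
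$$\bar\sigma=2\mathsf q_*,\qquad\bar p=(2-\beta)\mathsf q_*,\qquad\bar q=-\beta\mathsf q_*,\qquad\bar u=\Big(\sqrt2\int_0^{x_2}(4-\beta)\,dt,\ 0\Big).$$
If $\beta_1\ne\beta_2$, then $\bar q\notin H^{1/2}(\Omega)$.

**Proposition 7.1** (The exponent $1/4$). *In Example (a), suppose that $H_2=H^1_0(\Omega;\mathbb M_0)$ or that $\beta_1\ne\beta_2$. Then*
$$\|y_\gamma-\bar y\|_Y\ge C^{-1}\gamma^{-1/4}\qquad\text{for all }\gamma\ge1 .$$

*Proof.* Let $h$ and $r$ be given by (6.1) and (6.2). In the first case, put $t_0=0$ and extend $r$ and $\bar q$ by zero. In the second case, put $t_0=1/2$. In both cases $\bar q$ has a constant jump of size $b>0$ across $x_2=t_0$, whereas $r$ is of class $H^1$ across this line.

Test (6.2) with $\varphi^2r$, where $\varphi:=\exp(-|x_2-t_0|/(2h))$. This gives
$$\int_\Omega\varphi^2\big(|r|^2+h^2|\nabla r|^2\big)dx\le\int_\Omega\varphi^2\big(|w||r|+h|r||\nabla r|\big)dx .$$
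Since $w$ is bounded, Young's inequality yields $\int_{\{|x_2-t_0|<h\}}|\nabla r|^2dx\le C/h$.

For $0<\eta\le1/2$, let $U:=(0,1)\times(t_0-\eta h,t_0)$ and $\xi:=(0,\eta h)$. Then
$$2\|r-\bar q\|\ge\|\Delta_\xi\bar q\|_{L^2(U)}-\|\Delta_\xi r\|_{L^2(U)}\ge(b\sqrt\eta-C\eta)\sqrt h .$$
Fix $\eta$ small and apply Lemma 6.1 and (2.5). □

**Example (b) - Oscillating tractions.** Let $\Omega=\{1/2<|x|<1\}$ be clamped on the inner circle, and let $\beta=1$. With the polar angle $\theta$, set
$$P_j(x):=\sqrt j\,|x|^j\,\mathsf q(j\theta).$$
We apply the traction $P_jn$ on the outer circle and mark the corresponding solution by a superscript $j$.

**Proposition 7.2** (Cancellation and logarithmic loss). *These tractions are bounded in $H^{-1/2}$. Neither $(\bar p^{\,j})$ nor $(\bar\sigma^j)$ has a subsequence that converges in $L^2$. Moreover, for $\xi=(1/j,0)$ and large $j$,*
$$\|\Delta_\xi\bar q^{\,j}\|^2\ge C^{-1}|\xi|\log(1/|\xi|).$$

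Thus Theorem 3.1 has no analogue for stress or plastic strain, and its power of the logarithm cannot be lowered below one.

*Proof.* The field $P_j$ is the Hessian of the harmonic function
$$\Phi_j:=\sqrt{j/2}\ \frac{\operatorname{Re}(x_1+ix_2)^{j+2}}{(j+1)(j+2)} .$$
Hence $\operatorname{div}P_j=0$. Also $\|P_j\|^2\to\pi$ and $P_j\rightharpoonup0$. In particular, the tractions are bounded.

The pair $(2\nabla\Phi_j,P_j)$ has stress $P_j$ and dual variable zero. It therefore satisfies the equations defining $y(0)$, except for the condition on $\Gamma_d$. Cutting off $2\nabla\Phi_j$ near the inner circle changes it by an exponentially small amount in $H^1$. So the plastic component $p^0$ of $y(0)$ satisfies $\|p^0-P_j\|\le C/j$.

Since $\bar p^{\,j}=p^0+\mathcal S\bar q^{\,j}$, we have $w^j=-p^0/c+(I-\mathcal S/c)\bar q^{\,j}$. From (2.2) and (5.3) we obtain
$$(1-\kappa)\|\bar q^{\,j}\|\le\|\Pi(P_j/c)\|+C/j\le C(j^{-1}\log j)^{1/2}.$$
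Consequently,
$$\|\bar p^{\,j}-P_j\|^2+\|\operatorname{dev}\bar\sigma^j-P_j\|^2+\|w^j+P_j/c\|^2\le Cj^{-1}\log j, \tag{7.1}$$
which excludes convergent subsequences.

The layer $\Sigma_j:=\{x\in\Omega:|P_j|>j^{1/4}\}$ has width comparable to $j^{-1}\log j$. By (2.3) and (7.1),
$$\|\bar q^{\,j}+\mathsf q(j\theta)\|^2_{L^2(\Sigma_j)}=o(j^{-1}\log j).$$
Consider the points $x$ with $|\theta-\pi/2|\le\pi/6$ and $x,x+\xi\in\Sigma_j$. For large $j$ they have measure at least $C^{-1}j^{-1}\log j$. At these points, translation by $\xi$ decreases $j\theta$ by an amount between $1/2$ and $2$, so $|\Delta_\xi\mathsf q(j\theta)|\ge2\sin(1/4)$. The lower bound follows. □

**Remark 7.3** (Continuous coefficients do not suffice). Let $\Omega=(0,1)^2$ be clamped at $x_1=0$. Take $\beta=2$ and $\mathbb C=a(x_2)\,\mathrm{Id}$, where $a$ is continuous, has values in $[1,2]$ and belongs to no $H^s$ with $s>0$. For the traction $a\operatorname{diag}(1,0)\,n$, the solution is
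$$\bar u=(x_1,0),\qquad\bar p=0,\qquad\bar q=-a\operatorname{dev}\operatorname{diag}(1,0).$$
Comparison with $v=0$ in (2.6) gives $\|\nabla q_\gamma\|=O(\gamma^{1/2})$. Any algebraic rate for $\|q_\gamma-\bar q\|$ would thus imply, by interpolation, that $\bar q\in H^s$ for some $s>0$. Hence the path has no algebraic rate.

**Remark 7.4** (Later steps with isotropic hardening). Regard Example (b) as the first step of an isotropic hardening process, and keep the load fixed in the second step. The plastic increment then vanishes, and the dual variable of [8] equals $-\operatorname{dev}\bar\sigma^j$. By Proposition 7.2, Theorem 3.1 does not extend to this step.

**Outlook.** The optimal power of the logarithm in Theorem 3.1 lies between $1$ and $3$. We do not know whether Theorem 3.2 needs a logarithm. Our constants grow with $m$, and it remains open whether the time-continuous evolution has the same regularity.

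## Appendix A. Proof of Proposition 3.3

We use tangential differences, as in the elastic case [10]. In this appendix, constants may depend on all data.

**Step 1: Tangential regularity.** Let $B$ be one of the balls in the hypothesis. After shrinking $B$, choose $\Psi\in H^2(\Omega\cap B)^N$ with $\Psi\cdot n=\psi$ on $\partial\Omega\cap B$, and put $\tilde u:=u_k-\Psi$. Let $\eta\in C_0^\infty(B)$ with $0\le\eta\le1$, and let $\xi$ be small and tangential.

The function $\tilde u-\frac12\Delta_{-\xi}(\eta^2\Delta_\xi\tilde u)$ is a pointwise convex combination of $\tilde u$ and $\tilde u(\cdot\pm\xi)$. Hence $u_k-\frac12\Delta_{-\xi}(\eta^2\Delta_\xi\tilde u)$ is admissible in (2.1), and optimality gives
$$\int_\Omega\Delta_\xi\sigma_k:\varepsilon(\eta^2\Delta_\xi\tilde u)\,dx\le|\xi|\,\|f_k\|\,\|\nabla(\eta^2\Delta_\xi\tilde u)\| .$$
Monotonicity of the flow rule yields $\Delta_\xi q_k:\Delta_\xi(p_k-p_{k-1})\le0$. With the definitions of $\sigma_k$ and $q_k$, this implies the pointwise bound
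$$\Delta_\xi\sigma_k:\Delta_\xi\varepsilon(u_k)\ge C^{-1}\big(|\Delta_\xi\varepsilon(u_k)|^2+|\Delta_\xi p_k|^2\big)-C|\Delta_\xi p_{k-1}|^2 .$$
The inequalities of Korn and Young now give
$$\|\nabla(\eta^2\Delta_\xi\tilde u)\|+\|\eta\Delta_\xi\sigma_k\|+\|\eta\Delta_\xi p_k\|\le C\big(|\xi|+\|\eta\Delta_\xi p_{k-1}\|\big).$$

By induction on $k$, the tangential derivatives of $\bar u$ belong to $H^1$, and those of $\bar\sigma$ to $L^2$, on a smaller half ball. Thus $\bar\mu$ is locally of class $H^{3/2}$. Next, insert tangential derivatives of smooth, locally supported test functions into
$$\langle\bar z,\tau_n\phi\rangle=(\bar\sigma,\varepsilon(\phi))-(f_m,\phi).$$
This shows that the tangential derivatives of $\bar z$ are locally in $H^{-1/2}$. So $\bar z$ is locally of class $H^{1/2}$.

**Step 2: Mollification.** The support of $\bar z$ is a compact subset of finitely many flat open parts of $\Gamma_c$. Mollify $\bar z$ within these parts with a nonnegative even kernel of small width $t$. We obtain $z_t\in H_1$ with $z_t\le0$ and
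$$\|z_t-\bar z\|_{H^{-1/2}}\le Ct,\qquad\|z_t-\bar z\|_{H^{-3/2}}\le Ct^2,\qquad\|z_t\|_{H^1}^2\le C/t .$$
By (2.4) and Step 1, $\int_{\Gamma_c}\bar\mu|z_t|\,ds=\langle\bar z-z_t,\bar\mu\rangle\le Ct^2$. Hence $\mathfrak c_\gamma^2\le C(t^2+(\gamma t)^{-1})$, and we choose $t=\gamma^{-1/3}$. □

## Appendix B. Proof of Theorem 3.2

**Step 1: The shifts can be removed.** For real numbers $s,s',\hat s$, put $a:=[\hat s+\gamma s]^+$ and $a':=[\gamma s']^+$. Then
$$\gamma(a-a')(s-s')\ge(a-a')^2-\hat s(a-a')\ge-\hat s^2/4 .$$
For subgradients $\mathsf n\in\partial|\cdot|(q)$ and $\mathsf n'\in\partial|\cdot|(q')$ we also have
$$(a\mathsf n-a'\mathsf n'):(q-q')\ge(a-a')(|q|-|q'|).$$
Subtract the optimality conditions of (2.6) with and without shifts, and test with the difference of the two solutions. These inequalities and the coercivity of $\mathcal S$ bound that difference in $V$ by $C\gamma^{-1/2}(\|\hat\mu\|+\|\hat\nu\|)$.

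From now on the shifts vanish. By Lemma 6.1 and (2.5), it suffices to estimate $\tilde z-\bar z$ and $r-\bar q$.

**Step 2: The contact component.** By (2.4), $\tilde z$ minimizes
$$\frac c2\|z-\bar z\|_{Z^*}^2-\langle z,\bar\mu\rangle+\frac\gamma2\|z^+\|^2+\frac1{2\gamma}\|z\|_{H_1}^2 .$$
Since $\bar\mu\ge0$, the sum of the two middle terms is at least $-\|\bar\mu\|^2/(2\gamma)$. Comparison with an arbitrary $z\le0$ in $H_1$ gives $\|\tilde z-\bar z\|_{Z^*}\le C\mathfrak c_\gamma$. If the contact constraint is kept exactly, then $\tilde z=\bar z$.

It remains to prove, for $h$ as in (6.1) and $L=L(h)$, that
$$\|r-\bar q\|^2\le C(hL^3+h^2R^2). \tag{B.1}$$

**Step 3: Global bounds.** We have $\|w\|\le CR$. Testing (6.2) with $r$ gives
$$\|r\|\le CR,\qquad\|[|r|-\beta]^+\|\le ChR. \tag{B.2}$$
Define
$$r^0:=\bar q+\frac{w-\bar q}{1+\gamma/c},\qquad\alpha^0:=\alpha(\cdot,|r^0|).$$
Since $\bar q=\Pi(w)$, we have $(1+\alpha^0)r^0=w$. Distinguishing the cases $|w|\le\beta$ and $|w|>\beta$, we find
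$$\|r^0-\bar q\|\le Ch^2R,\qquad\frac1{1+\alpha^0}\le\frac C{1+|w|}+Ch^2. \tag{B.3}$$

**Step 4: Local comparison with a constant.** Let
$$\varphi(\xi):=\big[\exp(-|\xi|/(4h))-h/R\big]^+ .$$
This function is supported in $\{|\xi|\le4hL\}$, where it satisfies
$$h^2|\nabla\varphi|^2\le\tfrac18\big(\varphi^2+h^2/R^2\big). \tag{B.4}$$
Since $h/R\le1/3$, the integral of $\varphi^2$ is comparable to $h^N$. The probability measure $d\lambda:=\varphi^2d\xi/\int\varphi^2$ therefore satisfies $\int(1+|\xi|/h)^2d\lambda\le C$.

Fix a regular point $x$ of a phase $\omega$, in the sense of Lemma 5.1 with $k=m$. Put $\varphi_x:=\varphi(\cdot-x)$ and $d:=r-r^0(x)$. The support of $\varphi_x$ lies in $\omega$, where $\beta$ is constant. Write $\alpha=\alpha(\cdot,|r|)$. As $\alpha(x,t)$ is nondecreasing in $t$, we have on this support
$$\big(\alpha r-\alpha^0(x)r^0(x)\big):d=\frac{\alpha+\alpha^0(x)}2|d|^2+\frac{\alpha-\alpha^0(x)}2\big(|r|^2-|r^0(x)|^2\big)\ge\frac{\alpha^0(x)}2|d|^2 .$$
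Moreover, $\nabla d\cdot\nabla(\varphi_x^2d)\ge-|\nabla\varphi_x|^2|d|^2$.

Test (6.2) with $\varphi_x^2d$, and use $(1+\alpha^0(x))r^0(x)=w(x)$ together with (B.4). We obtain
$$\frac{1+\alpha^0(x)}2\int\varphi_x^2|d|^2\le\int\varphi_x^2\big(|w-w(x)|+h^2|r|\big)|d|+\frac{h^2}{8R^2}\int_{B(x,4hL)}|d|^2 .$$
Young's inequality turns this into
$$\int|d(x+\xi)|^2d\lambda(\xi)\le C\int\Big(\frac{|\Delta_\xi w(x)|^2}{(1+\alpha^0(x))^2}+h^4|r(x+\xi)|^2\Big)d\lambda(\xi)+\frac{Ch^{2-N}}{R^2}\int_{B(x,4hL)}|d|^2. \tag{B.5}$$

**Step 5: Integration over the regular points.** By (B.3), the splitting $w=E+e$ and (5.6),
$$\frac{|\Delta_\xi w(x)|}{1+\alpha^0(x)}\le C\Big(|\Delta_\xi e(x)|+\frac{|\xi|}h\Theta(x)+h^2|\Delta_\xi w(x)|\Big)\qquad\text{for }|\xi|\le4hL .$$
Let $\mathcal G$ be the set of regular points of all phases, and integrate (B.5) over $x\in\mathcal G$. By (5.5), (5.7) and (B.2), the first term on the right contributes at most $C(hL^3+h^4R^2)$. The second contributes at most
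$$Ch^2L^NR^{-2}\big(\|r\|^2+\|r^0\|^2\big)\le ChL^3 .$$
Next, we use
$$|(r-\bar q)(x+\xi)|\le|r(x+\xi)-r^0(x)|+|r^0(x)-\bar q(x)|+|\Delta_\xi\bar q(x)| .$$
Together with (B.3) and (5.7), this gives
$$\int_{\mathcal G}\int|(r-\bar q)(x+\xi)|^2\,d\lambda(\xi)\,dx\le C(hL^3+h^4R^2). \tag{B.6}$$

**Step 6: The remaining points.** Extend $r-\bar q$ by zero. By Fubini's theorem, $\|r-\bar q\|^2$ equals the double integral in (B.6) with $\mathcal G$ replaced by $\mathbb R^N$.

A point $x\notin\mathcal G$ contributes only if it lies within distance $4hL$ of $\Omega$. By (5.5) and the Lipschitz property of $\Omega$, these points have measure at most
$$C\big(hL^3+hL+(hL)^N\big)\le ChL^3 .$$
Since $|r-\bar q|\le2\beta+[|r|-\beta]^+$ in $\Omega$, (B.2) bounds their contribution by $C(hL^3+h^2R^2)$. This proves (B.1). Inserting $h=(c\gamma)^{-1/2}$ completes the proof. □
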